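\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\mainmatter
\title{Optimal Stochastic Primal-Dual Coordinate Descent under Unknown and Semi-Random Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Primal-Dual Coordinate Descent under Semi-Random Sampling}
\institute{}
\maketitle

\begin{abstract}
We consider separable saddle point problems in which the algorithm does not choose the dual blocks that it may update. In each round, the available blocks merely \emph{contain} a hidden random sample, which includes block $i$ with probability at least $p_i$. The actual probabilities are unknown and may change in every round, and an adversary may add any further blocks. We propose a primal-dual method with adaptive stepsizes that converges in $O\big((\sqrt\kappa+\max_i(1+\sqrt{\kappa_i})/p_i)\log(1/\epsilon)\big)$ rounds when the hidden sample is weakly correlated, as the standard samplings are. Here $\kappa$ and $\kappa_i$ are the global and block condition numbers. This rate is optimal up to a constant, even for algorithms that know the sampling law and face no adversary. Thus acceleration, linear mini-batch speedup and the gain from importance sampling all survive without an unbiased gradient estimate. The method needs neither the probabilities nor the block norms, and a round costs nearly linear time in the batch size. We also prove that such robustness can fail under strong correlation: for one sampling law, additional blocks slow \emph{every} algorithm from $O(m\log m)$ to $m^2$ rounds.
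\end{abstract}

\section{Introduction}

A convex-concave saddle point problem with separable dual structure has the form
\begin{equation}
\min_{x\in\R^d}\max_{y_1,\dots,y_n}\Big\{g(x)+\frac1n\sum_{i=1}^n\big(\langle x,A_iy_i\rangle-\phi_i^*(y_i)\big)\Big\},\label{eq:sep}
\end{equation}
where $A_i\in\R^{d\times q_i}$. We assume that $g$ is $\lambda$-strongly convex, that each $\phi_i^*$ is $\gamma$-strongly convex, and that all these functions are proper and closed.

Maximizing over the dual variables leaves $g(x)+\frac1n\sum_i\phi_i(A_i^Tx)$. This is regularized empirical risk minimization (ERM) when each $A_i$ is a feature vector. It is a general smooth convex finite sum when each $A_i$ is a multiple of the identity. The strength of the coupling is measured by
\begin{equation}
\kappa_i=\frac{\|A_i\|^2}{n\lambda\gamma},\qquad
\kappa=\frac{\|[A_1,\dots,A_n]\|^2}{n\lambda\gamma}.\label{eq:kappa}
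\end{equation}

The batch method of Chambolle and Pock \cite{cp} updates all dual blocks in each iteration. Its stochastic variant SPDC \cite{spdc} updates $m$ random blocks, with stepsizes dictated by the largest $\kappa_i$. Zhu and Storkey \cite{zs} proposed AdaSPDC, whose stepsizes respond to the blocks that were actually drawn. They aimed at a method that copes with unnormalized data and makes good use of whatever parallel resources are available.

Later work pursued these aims by designing the sampling. Importance sampling replaces the largest block norm by the average \cite{spdc,nuacdm}. Several methods accept an arbitrary known sampling law \cite{quartz,spdhg,sagaas,lkat}, and Katyusha obtains a speedup that is linear in the batch size \cite{katyusha}. These analyses make an estimate unbiased by weighting it with the inverse inclusion probabilities, or with other weights computed from the law.

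When the blocks sit on machines that come and go, those probabilities are unknown and need not be stable. Methods for this situation exist \cite{mifa,fedau,focus}, but their guarantees are not accelerated. The difficulty is that momentum accumulates bias.

In this work we show that stepsizes which respond to the realized sample can replace knowledge of its law. We use a \emph{semi-random} model in the sense of \cite{bs,fk}, where an adversary may enlarge a hidden random sample. Our method, \emph{SR-PDC}, attains in this model the optimal rate for the hidden sample alone, provided that the sample is weakly correlated. To our knowledge, it is the first method that retains both acceleration and linear mini-batch speedup under unknown, changing probabilities. We also show that no algorithm can have this robustness for all sampling laws.

Section~\ref{sec:frame} sets out the framework and the sampling model. Section~\ref{sec:method} presents the method, its guarantees and a comparison with earlier work. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:con} concludes. All proofs are in the Appendix.

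\section{Primal-dual Framework and Sampling Model}\label{sec:frame}

Divide the objective by $\lambda$, rename $g/\lambda$ as $g$, and put $f_i(x)=\phi_i(A_i^Tx)/(n\lambda)$. The primal problem becomes
\[
\min_x\ J(x)=g(x)+F(x),\qquad F=\sum_{i=1}^nf_i ,
\]
with minimizer $x^\star$ and value $J^\star$. We use only the following properties: $g$ is $1$-strongly convex, each $f_i$ is convex and $\kappa_i$-smooth, and $F$ is $\kappa$-smooth. Any positive smoothness constants may therefore replace those in (\ref{eq:kappa}).

A dual block $y_i$ defines the affine minorant $(\langle x,A_iy_i\rangle-\phi_i^*(y_i))/(n\lambda)$ of $f_i$, and it is convenient to work with minorants directly. For an affine function $M\le F$, let
\[
z(M)=\argmin_x\,(g+M)(x),\qquad D(M)=\min_x\,(g+M)(x).
\]
The number $D(M)$ is a dual objective value. Strong convexity gives
\begin{equation}
J^\star-D(M)\ \ge\ (F-M)(x^\star)+\tfrac12\|z(M)-x^\star\|^2.\label{eq:dual}
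\end{equation}
We are given initial affine minorants $\ell_i^0\le f_i$ and their sum $\ell^0$. For nonnegative losses one can take $\ell_i^0=0$. The initial duality gap is $\Delta=J(z(\ell^0))-D(\ell^0)$.

Computation proceeds in \emph{rounds}. In round $t$ a set $S_t\subseteq\{1,\dots,n\}$ becomes available. The algorithm chooses one point in the domain of $g$ for each $i\in S_t$. It then receives the value and gradient of each $f_i$ at the corresponding point. Our only condition on the sets is the following.

\begin{definition}[Semi-random sampling]\label{def:sr}
Let $p_1,\dots,p_n>0$ and $\omega\ge1$. Round $t$ is $(p,\omega)$-semi-random if $S_t$ contains a random set $H_t$ whose indicator vector $\chi$ satisfies, conditionally on the entire past,
\begin{equation}
p_{t,i}:=\E\chi_i\ge p_i\quad\text{for all }i,\qquad
\Cov(\chi)\preceq\omega\diag(p_{t,1},\dots,p_{t,n}).\label{eq:sr}
\end{equation}
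\end{definition}

The algorithm sees neither $H_t$ nor the $p_{t,i}$. The set $S_t\setminus H_t$ may be chosen by an adversary who knows the data, the past and $H_t$. The algorithm draws its own random numbers for round $t$ after $S_t$ has been fixed.

The parameter $\omega$ measures correlation within the hidden sample.
\begin{itemize}
\item We can take $\omega=1$ for independent inclusions, for a single block drawn from any distribution, and for a uniformly random subset of fixed size.
\item We can take $\omega=2$ whenever all pairs are nonpositively correlated. Indeed, write $\Cov(\chi)=V-U$ with $V$ its diagonal and $U\ge0$ entrywise. Then $-a^TUa\le|a|^TU|a|\le a^TVa$ for every vector $a$.
\item By Cauchy-Schwarz, we can take $\omega=m$ whenever $|H_t|\le m$.
\end{itemize}
For example, machines that switch on and off independently, with unknown and drifting rates, are covered with $\omega=1$. It suffices that machine $i$ always has probability at least $p_i$ of being on in the next round.

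\section{Semi-Random Primal-Dual Coordinate Descent}\label{sec:method}

SR-PDC stores an affine minorant $\ell_i\le f_i$ and a number $\sigma_i\in(0,1]$ for each block. It also maintains $\ell=\sum_i\ell_i$, a slowly changing affine model $M\le F$, the point $z=z(M)$ and a primal average $x$. Given a parameter $\tau\in(0,1)$, it queries all available blocks at
\[
u=(1-\tau)x+\tau z .
\]
For $i\in S_t$, let $\delta_i$ be the tangent of $f_i$ at $u$ minus the stored minorant:
\begin{equation}
\delta_i(\cdot)=e_i+\langle v_i,\cdot-u\rangle,\qquad
e_i=f_i(u)-\ell_i(u),\qquad v_i=\nabla f_i(u)-\nabla\ell_i.\label{eq:delta}
\end{equation}
The number $\sigma_i$ caps the stepsize of block $i$. We adapt it to the observed coupling strength,
\begin{equation}
\sigma_i\leftarrow\min\Big\{\sigma_i,\ \frac{\sqrt{e_i}}{2\sqrt\omega\,\|v_i\|}\Big\},\label{eq:sigma}
\end{equation}
leaving it unchanged if $v_i=0$. Blocks with $e_i=0$ have $\delta_i\equiv0$, so we discard them and write $S=\{i\in S_t:e_i>0\}$.

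Each remaining block uses a fraction $\alpha_i\in[0,1]$ of its cap. The resulting model is
\begin{equation}
M_\alpha=(1-\tau)M+\tau\ell+\sum_{i\in S}\alpha_i\sigma_i\delta_i.\label{eq:model}
\end{equation}
We choose the fractions by approximately maximizing the concave function
\begin{equation}
\Psi(\alpha)=D(M_\alpha)+\frac14\sum_{i\in S}e_i\alpha_i(2-\alpha_i)\qquad\text{over }[0,1]^S.\label{eq:psi}
\end{equation}
To do so we start at $\alpha=0$, repeatedly pick $i\in S$ uniformly at random, and set
\begin{equation}
\alpha_i\leftarrow\frac12\alpha_i+\frac12\,\mathrm{clip}_{[0,1]}\Big(1+\frac{2\sigma_i\,\delta_i(z(M_\alpha))}{e_i}\Big).\label{eq:alpha}
\end{equation}
This inner loop makes no further queries.

\emph{Remark}. The first term in (\ref{eq:psi}) rewards a higher dual bound, and the second rewards replacing stale minorants. The cap $\sigma_i$ ensures that \emph{every} choice of $\alpha$ gives a valid minorant $M_\alpha\le F$. An additional block therefore only enlarges the set of safe choices.

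\begin{algorithm}[t]
\caption{SR-PDC for Separable Saddle Point Problems}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\tau\in(0,1)$, $\omega\ge1$, minorants $\ell_i^0$, number of rounds $N$.
\STATE {\bfseries Initialize:} $\ell_i=\ell_i^0$, $\sigma_i=1$, $M=\ell=\ell^0$, $x=z=z(M)$.
\FOR{$t=1,\dots,N$}
\STATE Set $u=(1-\tau)x+\tau z$ and observe the available set $S_t$.
\FOR{each $i\in S_t$ in parallel}
\STATE Compute $\delta_i$ by Eq.~(\ref{eq:delta}) and update $\sigma_i$ by Eq.~(\ref{eq:sigma}).
\ENDFOR
\STATE Set $\alpha=0$. If $S\neq\emptyset$, apply Eq.~(\ref{eq:alpha}) $\lceil2|S|\ln(4|S|\tau^{-4})\rceil$ times.
\STATE Set $M\leftarrow M_\alpha$. Then set $\ell_i\leftarrow\ell_i+\alpha_i\delta_i$ for $i\in S$ and update $\ell$.
\STATE Set $z\leftarrow z(M)$ and $x\leftarrow(1-\tau)x+\tau z$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} collects these steps. It has the following features.
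\begin{itemize}
\item No inclusion probability and no block norm appears in the updates.
\item Each block stores a dual vector and two scalars. For ERM this amounts to three numbers per data point.
\item Besides the queries, a round takes $O(1+|S|\log(|S|/\tau))$ vector operations in $\R^d$ and evaluations of $z(\cdot)$. For ridge and elastic net regularizers each of these costs $O(d)$. The queries run in parallel, while the inner loop is sequential.
\end{itemize}

\subsection{Convergence Analysis}

Define
\begin{equation}
T=\sqrt\kappa+\max_i\frac{1+\sqrt{\omega\kappa_i}}{p_i}.\label{eq:T}
\end{equation}

\begin{theorem}\label{th:main}
Assume that every round is $(p,\omega)$-semi-random and that $\tau\le1/(6T)$. After $N$ rounds of Algorithm~\ref{alg},
\[
\E\big[J(x)-D(M)\big]\le2\,(1-\tau/2)^N\Delta .
\]
In particular, with $\tau=1/(6T)$ the expected duality gap is at most $\epsilon\Delta$ once $N\ge12T\ln(2/\epsilon)$.
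\end{theorem}

The key step of the proof is a deterministic inequality, Lemma~\ref{lem:round}. It bounds the outcome of a round in terms of \emph{any} vector of fractions supported on $S_t$. We apply it to the fractions that an informed method would use, namely
\[
\beta_i=\frac{2\tau}{\sigma_ip_{t,i}}\ \text{ for }i\in H_t,\qquad\beta_i=0\ \text{ otherwise}.
\]
Inverse probability weights thus occur in the analysis, although the algorithm cannot compute them.

The remaining parameter $\tau$ can be removed, because $D(M)$ is computable and is a valid lower bound for every $\tau$. We run Algorithm~\ref{alg} several times. The \emph{best model} $\bar M$ is the one with the largest value $D(\bar M)$ among $\ell^0$ and the outputs of completed runs.

\begin{theorem}\label{th:free}
The following procedures use none of $p_i$, $\kappa_i$ and $\kappa$.
\begin{enumerate}
\item[(a)] Fix $\epsilon\in(0,1)$. For $k=1,2,\dots$, run Algorithm~\ref{alg} from $\ell^0$ with $\tau=2^{-k}$ for $\lceil2^{k+1}\ln(2/\epsilon)\rceil$ rounds. If every round is $(p,\omega)$-semi-random, then from round $O(T\ln(2/\epsilon))$ onwards,
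\[
\E\,\tfrac12\|z(\bar M)-x^\star\|^2\le\E[J^\star-D(\bar M)]\le\epsilon\Delta .
\]
\item[(b)] Fix $N\ge2$, and give the $N$ rounds in rotation to $K=\lceil\log_2N\rceil$ copies of Algorithm~\ref{alg}. Copy $k$ uses $\tau=2^{-k}$ and restarts from the best model after every $k2^{k+2}$ of its own rounds. Let $\mathcal I$ be any fixed family of disjoint intervals of rounds. Suppose that the rounds in each $I\in\mathcal I$ are $(p^I,\omega)$-semi-random, with value $T_I$ in (\ref{eq:T}). Whatever happens in the other rounds,
\[
\E[J^\star-D(\bar M)]\le\Delta\prod_{I\in\mathcal I}2^{-\lfloor|I|/(96KT_I\log_2(12T_I))\rfloor}.
\]
\end{enumerate}
\end{theorem}

Part (b) says that outages never undo progress, and that each sufficiently long stretch of good availability is exploited at its own rate.

The single choice $\omega=2$ serves all the weakly correlated samplings listed in Section~\ref{sec:frame}. If nothing is known about $\omega$, each stage of (a) can try all powers of two below $2n$, since $\omega=n$ is always valid. This costs a factor $O(\log 2n)$.

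\subsection{More Comparison with Earlier Methods}

The table lists the rounds needed per constant factor of accuracy, up to constants. The batch size is $m$, and $\kappa_{\max}=\max_i\kappa_i$.

\begin{center}
\small
\begin{tabular}{l|l|l}
\hline
Method & Sampling & Rounds\\
\hline
SPDC \cite{spdc} & exactly uniform & $n/m+n\sqrt{\kappa_{\max}/m}$\\
SPDHG \cite{spdhg} & chosen, $m=1$ & $n+\sum_i\sqrt{\kappa_i}$\\
L-Katyusha \cite{lkat} & chosen, full gradients & $\sqrt\kappa+\big(n+\sqrt{n\sum_i\kappa_i}\big)/m$\\
\hline
SR-PDC & hidden uniform & $\sqrt\kappa+(n+n\sqrt{\kappa_{\max}})/m$\\
SR-PDC & hidden importance & $\sqrt\kappa+\big(n+\sum_i\sqrt{\kappa_i}\big)/m$\\
\hline
\end{tabular}
\end{center}

In the last row the hidden inclusions are independent, with
\[
p_i=\min\Big\{1,\ \frac{m(1+\sqrt{\kappa_i})}{\sum_j(1+\sqrt{\kappa_j})}\Big\}.
\]
That rate is at least as good as the first three, although those assume an exactly known law.

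A weaker form of robustness can be assembled from known parts. Dual ascent steps \cite{sdca} never decrease the dual objective, and they can be accelerated by an outer proximal loop \cite{catalyst}. For equal block norms, the standard mini-batch analysis of this combination gives the SPDC rate up to logarithms. Its speedup is $\sqrt m$, whereas Theorem~\ref{th:main} gives a speedup of $m$ until the batch rate $\sqrt\kappa$ is reached.

Our caps follow the idea of AdaSPDC that the dual stepsize should be inversely proportional to the coupling strength. In our normalization AdaSPDC uses $1/(2\sqrt{m\kappa_i})$, while our caps stay above $\min\{1,1/\sqrt{8\omega\kappa_i}\}$. We do not use Theorem~1 of \cite{zs}. Its proof moves sample-dependent parameters outside expectations. When its random contraction factor is read in expectation, the stated bound fails on the example at the end of the Appendix.

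Several other ingredients have precedents.
\begin{itemize}
\item Lower models combined with primal averaging come from estimate sequences \cite{nesterov}, and their weights are optimized in \cite{dfr}.
\item Stored block minorants appear in MISO \cite{miso}, and primal averaging in a stochastic dual method appears in Quartz \cite{quartz}.
\item The ratio in (\ref{eq:sigma}) is a local smoothness estimate of the kind used in \cite{lilan}. The inner loop and its analysis follow SDCA \cite{sdca}.
\item Searching for weights that are as good as hidden ones is an idea from semi-random matrix completion \cite{chengge}. Searching afresh in each iteration is due to work on sparse recovery \cite{kllst}.
\end{itemize}
Our contribution is a model (\ref{eq:model}) and a search criterion (\ref{eq:psi}) under which this last idea preserves the optimal accelerated rate.

\section{Lower Bounds}\label{sec:lower}

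The results of this section hold for all randomized algorithms in the query model of Section~\ref{sec:frame}, with unlimited memory and computation. The algorithm may know the law of $H_t$ and the constants $\kappa_i$ and $\kappa$. The dimension is unrestricted, and $\hat x$ denotes the output after $N$ rounds.

\subsection{Optimality of the Rate}

The first bound adapts the constructions of Nesterov \cite{nesterov} and of Woodworth and Srebro \cite{ws}.

\begin{theorem}\label{th:lower}
Let the sets $S_t=H_t$ be independent and identically distributed. For a nonempty set $C$ of blocks, put $\pi=\Pr(S_t\cap C\ne\emptyset)$ and $\Lambda=\min\{\kappa,\sum_{i\in C}\kappa_i\}$. For every algorithm and every $N$ there is an instance on which
\[
\E\|\hat x-x^\star\|^2\ge
\begin{cases}
\frac1{150}\exp(-16\pi N/\sqrt\Lambda)\,\Delta&\text{if }\Lambda\ge1,\\[2pt]
\frac\Lambda2(1-\pi)^N\Delta&\text{if }\Lambda<1 .
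\end{cases}
\]
\end{theorem}

Suppose that $\kappa\ge1$ and $\kappa_{\max}\le\kappa\le\sum_i\kappa_i$. The last two inequalities always hold for (\ref{eq:kappa}). Apply the theorem to the set of all blocks and to each single block. For any law with marginals $p_i$ and all sufficiently small $\epsilon$, it shows that
\[
\Omega\Big(\Big(\sqrt\kappa+\max_i\frac{1+\sqrt{\kappa_i}}{p_i}\Big)\log\frac1\epsilon\Big)
\]
rounds are necessary. Blocks with $\kappa_i<1$ and $p_i>1/2$ are covered by the term $\sqrt\kappa$. Hence Theorems~\ref{th:main} and~\ref{th:free}(a) are optimal up to a constant for every law with $\omega=O(1)$ and every such profile of block norms.

The dependence on $\omega$ is also sharp. Take equal $\kappa_i$ with $\omega\kappa_i\le\kappa$, let disjoint clusters of $\omega$ blocks appear independently, and choose $C$ to be one cluster.

\subsection{When Additional Blocks Hurt}

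One might suspect that additional blocks can always be ignored, so that semi-random sampling reduces to exact sampling. The next theorem rules out any such general reduction. A phenomenon of this kind is known in community detection \cite{mpw}.

\begin{theorem}\label{th:sep}
There is an absolute constant $c_0>0$ such that for every integer $m\ge2$ the following holds for some $n$ polynomial in $m$. Let $\kappa=m^2$ and $\kappa_i=m^2/n$. Independently in each round, let $H_t$ consist of all blocks with probability $1/m$, and of a uniformly random $m$-subset otherwise.
\begin{enumerate}
\item[(a)] If $S_t=H_t$, then $O(m\log(m/\epsilon))$ rounds suffice for $\E\|\hat x-x^\star\|^2\le\epsilon\Delta$.
\item[(b)] For every algorithm there are an instance and an adversary with $S_t\supseteq H_t$ such that $\E\|\hat x-x^\star\|^2\ge c_0\Delta$ after $m^2$ rounds.
\end{enumerate}
\end{theorem}

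SR-PDC remains optimal against this adversary. Regard only the full rounds as the hidden sample. Then $p_i=1/m$ and $\omega=n$, and (\ref{eq:T}) gives $T=O(m^2)$.

\section{Conclusion \& Future Work}\label{sec:con}

We have shown that the optimal rate of stochastic primal-dual coordinate methods does not depend on knowing the sampling probabilities. It is enough that a weakly correlated random sample lies somewhere among the available blocks. The stepsizes can then be found from the observed blocks by a cheap search. Under strong correlation, additional blocks can slow every algorithm by a nearly quadratic amount.

The semi-random complexity of a general strongly correlated law remains open. Our model also requires fresh randomness in each round, so it does not cover random reshuffling. The results here are theoretical, and the practical behaviour of SR-PDC remains to be tested.

\section*{Appendix: Proofs}

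We use two standard facts about a nonnegative $L$-smooth function $E$ on $\R^d$:
\begin{equation}
\|\nabla E(a)\|^2\le2LE(a),\qquad\sqrt{E(b)}\le\sqrt{E(a)}+\sqrt{L/2}\,\|a-b\|.\label{eq:self}
\end{equation}
The first follows by taking a gradient step from $a$. The second follows from the first and the quadratic upper bound on $E$.

Three lemmas prepare the proof of Theorem~\ref{th:main}. In the analysis of a round, $\delta_i$, $e_i$ and $v_i$ are defined by (\ref{eq:delta}) for \emph{all} blocks. Likewise, $\sigma_i$ denotes the value that (\ref{eq:sigma}) would give if block $i$ were available. All these quantities are determined by the past.

\begin{lemma}\label{lem:inv}
For any $\tau\in(0,1)$ and any sequence of available sets, the following hold in every round.
\begin{enumerate}
\item[(i)] $\ell_i\le f_i$. Moreover, $M$ and every $M_\alpha$ with $\alpha\in[0,1]^S$ are sums of affine minorants of the $f_i$.
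\item[(ii)] $\sigma_i\ge\min\{1,(8\omega\kappa_i)^{-1/2}\}$ and $4\omega\sigma_i^2\|v_i\|^2\le e_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each new $\ell_i$ is a convex combination of the old one and a tangent of $f_i$, so $\ell_i\le f_i$.

Write $M=\sum_iM_i$, where initially $M_i=\ell_i^0$, and a round replaces $M_i$ by $(1-\tau)M_i+\tau\ell_i+\alpha_i\sigma_i\delta_i$. Here $\alpha_i=0$ for $i\notin S$. We claim that the stored quantities always satisfy
\[
M_i\le(1-\sigma_i)f_i+\sigma_i\ell_i .
\]
This holds initially, and lowering $\sigma_i$ raises the right side. The function $\ell_i$ also lies below the right side, hence so does $(1-\tau)M_i+\tau\ell_i$. Adding $\alpha_i\sigma_i\delta_i$ to both sides gives the claim for the new minorant $\ell_i+\alpha_i\delta_i$. The right side is at most $f_i$, which proves (i).

Applying (\ref{eq:self}) to $f_i-\ell_i$ gives $\|v_i\|^2\le2\kappa_ie_i$. Together with (\ref{eq:sigma}), this proves (ii). \qed
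\end{proof}

Our potential function is the duality gap plus the staleness of the stored minorants,
\[
G=\big[J(x)-D(M)\big]+\big[F(x)-\ell(x)\big].
\]
Both brackets are nonnegative by Lemma~\ref{lem:inv}, and initially $G=2\Delta$. To describe the inner loop, let
\[
Q(z',\alpha)=(g+M_\alpha)(z')+\frac14\sum_{i\in S}e_i\alpha_i(2-\alpha_i),
\]
so that $\Psi(\alpha)=\min_{z'}Q(z',\alpha)$. The duality gap of the inner problem is
\[
\Gamma(\alpha)=\max_{\beta\in[0,1]^S}Q(z(M_\alpha),\beta)-\Psi(\alpha).
\]

The next two lemmas assume $\tau\le1/(6T)$. Since $T\ge1+\sqrt\kappa$, this implies
\begin{equation}
\tau\le1/6,\qquad(1+\kappa)\tau^2\le1/36.\label{eq:tau}
\end{equation}

\begin{lemma}\label{lem:inner}
For any $S_t$, the inner loop returns $\alpha$ with $\E\,\Gamma(\alpha)\le\tau G/2$. The expectation is over the random choices of the loop.
\end{lemma}

\begin{proof}
If $S$ is empty, then $\Gamma=0$. Otherwise let $m=|S|$ and $\Psi^\star=\max\Psi$.

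Consider one inner step from $\alpha$, and put $z'=z(M_\alpha)$. The part of $Q(z',\cdot)$ that depends on coordinate $i$ is
\[
r_i(a)=a\sigma_i\delta_i(z')+\tfrac14e_ia(2-a).
\]
Its maximizer $a_i$ on $[0,1]$ is the clipped value in (\ref{eq:alpha}). Hence $\Gamma(\alpha)=\sum_{i\in S}(r_i(a_i)-r_i(\alpha_i))$.

If block $i$ is picked, $\alpha_i$ changes by $\eta=(a_i-\alpha_i)/2$. As $Q(\cdot,\alpha)$ is $1$-strongly convex with minimizer $z'$, the value $\Psi$ increases by at least
\begin{align*}
&r_i(\alpha_i+\eta)-r_i(\alpha_i)-\tfrac12\eta^2\sigma_i^2\|v_i\|^2\\
&\qquad=\tfrac12\big(r_i(a_i)-r_i(\alpha_i)\big)+\eta^2\big(\tfrac14e_i-\tfrac12\sigma_i^2\|v_i\|^2\big).
\end{align*}
The last term is nonnegative by Lemma~\ref{lem:inv}(ii). So the expected increase is at least $\Gamma(\alpha)/(2m)$.

Weak duality gives $\Gamma(\alpha)\ge\Psi^\star-\Psi(\alpha)$, so each step contracts the expected suboptimality by the factor $1-1/(2m)$. No increase can exceed $\Psi^\star-\Psi(\alpha)$, so also $\Gamma(\alpha)\le2m(\Psi^\star-\Psi(\alpha))$. After $k$ steps we therefore have
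\begin{equation}
\E\,\Gamma(\alpha)\le2m\,e^{-k/(2m)}\big(\Psi^\star-\Psi(0)\big).\label{eq:innerrate}
\end{equation}

It remains to bound $\Psi^\star-\Psi(0)$. The function $E=F-\ell$ is nonnegative and $\kappa$-smooth, and $E(x)\le G$. Strong convexity of $g+M$ and of $J$ gives $\|x-z\|^2\le2G$ and $\|x-x^\star\|^2\le2G$. By (\ref{eq:self}),
\[
E(u)\le2G+2\kappa\tau^2G\le4G,\qquad E(x^\star)\le2(1+\kappa)G .
\]
Since $D(M_\alpha)\le J^\star$ and $\sum_{i\in S}e_i\le E(u)$, we obtain $\Psi^\star\le J^\star+G$.

The $1$-strongly convex function $g+\ell=J-E$ has the subgradient $-\nabla E(x^\star)$ at $x^\star$. Thus
\[
D(\ell)\ge J^\star-E(x^\star)-\tfrac12\|\nabla E(x^\star)\|^2\ge J^\star-2(1+\kappa)^2G .
\]
Moreover $\Psi(0)\ge(1-\tau)D(M)+\tau D(\ell)$ and $D(M)\ge J^\star-G$. Using (\ref{eq:tau}), we get
\[
\Psi^\star-\Psi(0)\le\big(2+2\tau(1+\kappa)^2\big)G\le\tau^{-3}G .
\]
Inserting this and $k\ge2m\ln(4m\tau^{-4})$ into (\ref{eq:innerrate}) proves the lemma. \qed
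\end{proof}

\begin{lemma}\label{lem:round}
Let $G^+$ be the potential after a round that uses the fractions $\alpha$. For every $\beta\in[0,1]^n$ supported on $S_t$,
\begin{align*}
G^+\le{}&(1-\tau)G+\Gamma(\alpha)+\sum_{i=1}^n(2\tau-\beta_i\sigma_i)\delta_i(z)\\
&+\Big\|\sum_{i=1}^n(2\tau-\beta_i\sigma_i)v_i\Big\|^2-\frac14\sum_{i=1}^n\beta_ie_i .
\end{align*}
\end{lemma}

\begin{proof}
Let $z^+=z(M_\alpha)$, $x^+=(1-\tau)x+\tau z^+$ and $\zeta=z^+-z$. Then $x^+-u=\tau\zeta$, and
\begin{equation}
G^+=(g+2F-\ell)(x^+)-\Big[D(M_\alpha)+\sum_{i\in S}\alpha_i\delta_i(x^+)\Big].\label{eq:split}
\end{equation}
We bound the two parts in turn.

The tangent of $F$ at $u$ is $L=\ell+\sum_{i=1}^n\delta_i$. Smoothness gives $2F(x^+)\le2L(x^+)+\kappa\tau^2\|\zeta\|^2$. The function $g+2L-\ell$ is convex, and $L(x)\le F(x)$. Therefore
\begin{align}
(g+2F-\ell)(x^+)\le{}&(1-\tau)(g+2F-\ell)(x)+\tau(g+\ell)(z^+)\nonumber\\
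&+2\tau\sum_{i=1}^n\delta_i(z^+)+\kappa\tau^2\|\zeta\|^2.\label{eq:primal}
\end{align}

For the bracket, consider the nonnegative convex function $\sum_{i\in S}\alpha_i(f_i-\ell_i)$. It is $\kappa$-smooth, because $F-\sum_{i\in S}\alpha_if_i$ is convex. So (\ref{eq:self}) at $u$ gives $\|\sum_i\alpha_iv_i\|^2\le2\kappa\sum_i\alpha_ie_i$. By Young's inequality,
\[
\sum_{i\in S}\alpha_i\delta_i(x^+)=\sum_{i\in S}\alpha_ie_i+\tau\Big\langle\sum_{i\in S}\alpha_iv_i,\zeta\Big\rangle\ge\frac12\sum_{i\in S}\alpha_ie_i-\kappa\tau^2\|\zeta\|^2 .
\]
Since $\alpha_i/2\ge\alpha_i(2-\alpha_i)/4$, the bracket in (\ref{eq:split}) is at least
\begin{equation}
\Psi(\alpha)-\kappa\tau^2\|\zeta\|^2\ \ge\ Q(z^+,\beta)-\Gamma(\alpha)-\kappa\tau^2\|\zeta\|^2.\label{eq:compare}
\end{equation}
The coordinates of $\beta$ in $S_t\setminus S$ play no role here, as those blocks have $e_i=0$ and $\delta_i\equiv0$.

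Strong convexity of $g+M$ and the inequality $\beta_i(2-\beta_i)\ge\beta_i$ give
\begin{align}
Q(z^+,\beta)\ge{}&(1-\tau)\big(D(M)+\tfrac12\|\zeta\|^2\big)+\tau(g+\ell)(z^+)\nonumber\\
&+\sum_{i=1}^n\beta_i\big(\sigma_i\delta_i(z^+)+\tfrac14e_i\big).\label{eq:Qlow}
\end{align}
Now insert (\ref{eq:primal}), (\ref{eq:compare}) and (\ref{eq:Qlow}) into (\ref{eq:split}). The terms $\tau(g+\ell)(z^+)$ cancel, leaving
\begin{align*}
G^+\le{}&(1-\tau)G+\Gamma(\alpha)+\sum_i(2\tau-\beta_i\sigma_i)\delta_i(z^+)\\
&-\frac14\sum_i\beta_ie_i-\Big(\frac{1-\tau}2-2\kappa\tau^2\Big)\|\zeta\|^2 .
\end{align*}
By (\ref{eq:tau}), the last coefficient in parentheses is at least $1/4$. Finally, write $\delta_i(z^+)=\delta_i(z)+\langle v_i,\zeta\rangle$, and use $\langle\xi,\zeta\rangle-\|\zeta\|^2/4\le\|\xi\|^2$ with $\xi=\sum_i(2\tau-\beta_i\sigma_i)v_i$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
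Condition on the past before round $t$. Lemma~\ref{lem:inv}(ii) gives
\begin{equation}
\sigma_ip_{t,i}\ge\frac{p_i}{3(1+\sqrt{\omega\kappa_i})}\ge\frac1{3T}\ge2\tau.\label{eq:room}
\end{equation}
Hence $\beta_i=2\tau\chi_i/(\sigma_ip_{t,i})$ lies in $[0,1]$, and $\beta$ is supported on $H_t\subseteq S_t$. We apply Lemma~\ref{lem:round} to this $\beta$ and take expectations.

The terms $(2\tau-\beta_i\sigma_i)\delta_i(z)$ have mean zero. For the squared norm we use, in order, the covariance bound (\ref{eq:sr}), inequality (\ref{eq:room}) and Lemma~\ref{lem:inv}(ii):
\begin{align*}
4\tau^2\,\E\Big\|\sum_i(\chi_i-p_{t,i})\frac{v_i}{p_{t,i}}\Big\|^2
&\le4\tau^2\omega\sum_i\frac{\|v_i\|^2}{p_{t,i}}
\le2\tau\omega\sum_i\sigma_i\|v_i\|^2\\
&\le\frac\tau2\sum_i\frac{e_i}{\sigma_i}=\frac14\,\E\sum_i\beta_ie_i .
\end{align*}
Thus $\E G^+\le(1-\tau)G+\E\,\Gamma(\alpha)\le(1-\tau/2)G$ by Lemma~\ref{lem:inner}. Iterating from $G=2\Delta$ proves the theorem. \qed
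\end{proof}

\begin{proof}[of Theorem~\ref{th:free}]
By Lemma~\ref{lem:inv}, every run produces a minorant of $F$. So $J^\star-D(\bar M)$ is nonnegative and never increases. By (\ref{eq:dual}) it bounds $\frac12\|z(\bar M)-x^\star\|^2$.

(a) Let $k$ satisfy $6T\le2^k<12T$. Stage $k$ ends within $48T\ln(2/\epsilon)+k$ rounds. By Theorem~\ref{th:main}, its output satisfies $\E[J^\star-D(M)]\le\epsilon\Delta$.

(b) Here the copies also store the block minorants $M_i$ from the proof of Lemma~\ref{lem:inv}, and a restart sets $\ell_i^0=\bar M_i$. By (\ref{eq:self}), Cauchy-Schwarz and (\ref{eq:dual}), the initial gap of the new run is
\[
(F-\bar M)(z(\bar M))\le(1+\kappa)\big(J^\star-D(\bar M)\big).
\]
Fix $I\in\mathcal I$ and let $6T_I\le2^k<12T_I$. If $k>K$, the factor belonging to $I$ equals one. Otherwise, apply Theorem~\ref{th:main} to a complete run of copy $k$ inside $I$. In conditional expectation it multiplies $J^\star-D(\bar M)$ by at most
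\[
2(1+\kappa)e^{-2k}\le\tfrac1{18}\,4^ke^{-2k}\le\tfrac12 .
\]
Any $2Kk2^{k+2}$ consecutive rounds contain a complete run of copy $k$, and this number is at most $96KT_I\log_2(12T_I)$. Multiplying over disjoint stretches of that length proves (b). \qed
\end{proof}

We turn to the lower bounds, which share one family of functions. Fix $\Lambda\ge1$ and integers $j\ge0$ and $B\ge1$. Let $s=\Lambda/4$, and let $q\in(0,1)$ solve $s(1-q)^2=q$. Equivalently, $\sinh(\frac12\ln\frac1q)=\Lambda^{-1/2}$, so that
\[
\Lambda^{-1/2}\le\ln(1/q)\le2\Lambda^{-1/2}.
\]
From now on put
\begin{gather*}
a=s(1-q)=\frac q{1-q},\qquad\Delta=\frac a2,\qquad K=j+\lceil\sqrt\Lambda\rceil,\\
\rho=\sqrt{q^{2j+1}\Delta},\qquad c=\frac\rho{10(\Lambda+1)\sqrt K},\qquad W=\frac{2\Delta}{c^2},
\end{gather*}
and $\psi(r)=\frac12\max\{|r|-2c,0\}^2$.

A \emph{word} is a sequence $w\in\{1,\dots,B\}^k$ with $1\le k\le K$. For $x\in\R^{K\times B}$ define
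\[
h_w(x)=\frac a2(1-x_{1,w_1})^2+s\sum_{l<k}\psi(x_{l,w_l}-x_{l+1,w_{l+1}})+a\,\psi(x_{K,w_K}),
\]
where the last term is present only if $k=K$. We say that $x$ \emph{hits} letter $l$ of $w$ if $|x_{l,w_l}|>c$. We write $w_{\le l}$ for the word $w$ truncated to at most $l$ letters.

Let $g(x)=\frac12\|x\|^2$ on the ball $\|x\|^2\le2\Delta$, and $g=+\infty$ outside it. Every query then has at most $W$ coordinates above $c$ in absolute value. We may assume the same of the output, since projecting onto the ball does not increase its error. The initial minorants are $\ell_i^0=0$.

\begin{lemma}\label{lem:chain}
The functions $h_w$ have the following properties.
\begin{enumerate}
\item[(i)] $h_w$ is nonnegative, convex and $\Lambda$-smooth, and $h_w(0)=\Delta$.
\item[(ii)] If $x$ hits no letter $l\ge k$ of $w$, then $h_w$ and $h_{w_{\le k}}$ have the same value and gradient at $x$.
\item[(iii)] If $w$ has length $K$ and $x$ hits no letter $l>j$, then $x$ is at distance at least $\rho/3$ from the minimizer of $g+h_w$.
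\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because $\psi$ is convex and $1$-smooth, $a\le s$, and each coordinate occurs in at most two terms. In (ii), each omitted term has an argument in $[-2c,2c]$, where $\psi$ and $\psi'$ vanish.

For (iii), note that the unconstrained minimizer of $\frac12\|x\|^2+h_w$ lies in the ball, by comparison with $x=0$. Let $h_w^0$ be the quadratic obtained by replacing $\psi(r)$ with $r^2/2$. The optimality equations show that $\frac12\|x\|^2+h^0_w$ is minimized at $x_{l,w_l}=q^l/(1+q)$, with all other coordinates zero. Since $q^{2(K-j)}\le e^{-2}$,
\begin{equation}
\sum_{j<l\le K}\frac{q^{2l}}{(1+q)^2}=\frac{2\rho^2(1-q^{2(K-j)})}{(1+q)^3}\ge(0.45\rho)^2.\label{eq:tail}
\end{equation}
The gradients of $h_w$ and $h_w^0$ differ everywhere by at most $\Lambda c\sqrt K$ in norm. By strong convexity, so do the two minimizers. The distance in (iii) is therefore at least $0.45\rho-(\Lambda+1)c\sqrt K\ge\rho/3$. \qed
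\end{proof}

\begin{proof}[of Theorem~\ref{th:lower}]
In both cases we choose a $\Lambda$-smooth $F$. We set $f_i=\kappa_iF/\sum_{l\in C}\kappa_l$ for $i\in C$, and $f_i=0$ otherwise.

If $\Lambda<1$, take $d=1$, $g(x)=x^2/2$ and $F(x)=\frac\Lambda2(x\pm1)^2$ with a random sign. The initial gap is $\Lambda/2$, and $|x^\star|\ge\Lambda/2$. With probability $(1-\pi)^N$ no round meets $C$, and then the output is independent of the sign. This gives the second bound.

If $\Lambda\ge1$, take $j=\lfloor4\pi N\rfloor$ and $F=h_b$ for a uniformly random word $b$ of length $K$. By Markov's inequality, with probability at least $3/4$ at most $j$ rounds meet $C$. Fix such a sample sequence and the random choices of the algorithm.

Consider a simulated run in which the $r$-th round that meets $C$ is answered using $h_{b_{\le r}}$. The queries of that round depend only on $b_1,\dots,b_{r-1}$. Each of them therefore hits a letter $l\ge r$ with probability at most $W/B$. Likewise, the output hits a letter $l>j$ with probability at most $W/B$. For $B\ge4(nN+1)W$, all these events together have probability at most $1/4$.

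If none of them occurs, the simulated and real runs coincide by Lemma~\ref{lem:chain}(ii). The error is then at least $\rho/3$ by Lemma~\ref{lem:chain}(iii). Hence, for some $b$,
\[
\E\|\hat x-x^\star\|^2\ge\frac{\rho^2}{18}\ge\frac{\Delta}{18e^2}\exp(-16\pi N/\sqrt\Lambda),
\]
which implies the first bound. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:sep}]
Call a round \emph{full} if $H_t$ contains all blocks, and \emph{small} otherwise.

(a) We use Theorem~3.2 and Table~1 of \cite{lkat}. Consider an average of convex $L$-smooth functions with a $1$-strongly convex regularizer. L-Katyusha draws a uniform batch of size $m$ in each iteration, and with probability $p$ it moves its snapshot to the current query point. Its Lyapunov function decreases by a factor $\epsilon$ in expectation within
\[
O\Big(\big(1/p+\sqrt L+\sqrt{L/(mp)}\big)\log(1/\epsilon)\Big)
\]
iterations. Here $L=m^2$ and $p=1/m$, so the leading factor is $O(m)$.

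We start the method at the first full round and store all gradients at the snapshot. Each later round implements one iteration. A small round supplies the batch. In a full round we draw the batch ourselves and move the snapshot. The weights in the Lyapunov function and their inverses are polynomial in $m$, and the initial wait is geometric with mean $m$. This gives (a).

(b) Use Lemma~\ref{lem:chain} with $\Lambda=N=m^2$ and $j=8m+1$. Then $\rho^2\ge e^{-35}\Delta$, and $W$ is polynomial in $m$. We choose integers $P$, $n$ and $B$, in this order, each sufficiently large and polynomial in $m$.

\emph{The instance.} Let $b$ be a uniformly random word of length $K$. For each odd $k\le j$ put $b_{k,0}=b_k$. Draw further letters $b_{k,1},\dots,b_{k,P}$ uniformly, subject to all $P+1$ letters being distinct.

Independently, draw uniformly random disjoint $m$-sets of blocks $C_{k,r,t}$, for odd $k\le j$, $1\le r\le P$ and $1\le t\le N$. Their members are the \emph{decoys}, and there are $n_0\le jPNm$ of them. A decoy in $C_{k,r,t}$ receives the word $(b_1,\dots,b_{k-1},b_{k,r})$. Every other block receives the word $b$. A block with word $w$ has $f_i=h_w/n$.

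On the ball, the gradients of all $h_w$ are bounded by a polynomial in $m$. So for $n/n_0$ sufficiently large, $x^\star$ is within $\rho/12$ of the minimizer of $g+h_b$. An output that hits no letter $l>j$ of $b$ then has error at least $\rho/4$.

\emph{The adversary.} Say that a round has \emph{level} $k=2f+1$ if exactly $f$ full rounds precede it. In a small round $t$ of level $k\le j$, the adversary adds $C_{k,1,t},\dots,C_{k,P,t}$. In other rounds it adds nothing.

With probability at least $3/4$ there are at most $4m$ full rounds, and then all levels are at most $j$. Fix such a pattern of full rounds and the random choices of the algorithm.

Except with probability $Nm(n_0+Nm)/n$, the hidden sets of the small rounds are disjoint from each other and from the decoys. Condition on this event. The hidden sets and the decoy sets now form a uniformly random family of disjoint $m$-sets. For a small round $t$ of level $k$, write $C_{k,0,t}=H_t$.

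\emph{A simulated run.} At level $k$, truncate every word to $k$ letters in a small round, and to $k+1$ letters in a full round. By Lemma~\ref{lem:chain}(ii), the real run coincides with this simulated run unless one of the following events occurs in the simulation.
\begin{itemize}
\item[(A)] A query at level $k$ hits a letter $l>k$ of the word of the queried block. We also include the event that the output hits a letter $l>j$ of $b$.
\item[(B)] In a small round of level $k$, a query to a block of $H_t$ hits letter $k$ of $b$.
\end{itemize}
Simulated queries at level $k$ are independent of all letters in positions above $k$, and the simulated output is independent of those above $j$. So (A) has probability at most $(nN+1)W/B$.

To bound (B), fix a small round $t$ of level $k$. For $0\le r\le P$, let $X_r$ count the blocks of $C_{k,r,t}$ whose query $x$ in this round satisfies $|x_{k,b_{k,r}}|>c$. Event (B) occurs in this round exactly when $X_0\ge1$.

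First, all $X_r$ have the same expectation. The simulated run before level $k$ is determined by the letters in positions below $k$ and by the decoy and hidden sets of earlier levels. Given these, consider for each $r$ the letter $b_{k,r}$ together with the sets $C_{k,r,t'}$, where $t'$ ranges over the small rounds of level $k$. These $P+1$ tuples are exchangeable. Permuting them changes neither the available sets nor the simulated answers in those rounds.

Second, $\E\sum_rX_r\le mW$. Condition on all letters, on the sets of earlier levels and earlier rounds, and on $S_t$. The queries of round $t$ are now fixed, while the partition of $S_t$ into $C_{k,0,t},\dots,C_{k,P,t}$ is still uniform. A query exceeds $c$ at no more than $W$ of the distinct letters $b_{k,r}$. So each of the $(P+1)m$ available blocks is counted with probability at most $W/(P+1)$.

It follows that $\E X_0\le mW/(P+1)$. Thus (B) has probability at most $NmW/(P+1)$ over all rounds.

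\emph{Conclusion.} Choose $P$, $n$ and $B$ so that each of
\[
\frac{NmW}{P+1},\qquad\frac{Nm(n_0+Nm)}n,\qquad\frac{(nN+1)W}B
\]
is at most $1/12$. With probability at least $1/2$, the real output then hits no letter $l>j$ of $b$. So $\E\|\hat x-x^\star\|^2\ge\rho^2/32$ on average over the instances, and hence for some fixed instance and its adversary. This proves (b) with $c_0=e^{-35}/32$. \qed
\end{proof}

\paragraph{The bound stated for AdaSPDC.}
In (\ref{eq:sep}) take $n=2$, $\lambda=1/2$, $\gamma=1$ and $g(x)=\|x\|^2/4$, with batch size one. Let the first block represent the quadratic $h^0_w$ from Lemma~\ref{lem:chain}, with $\Lambda=10^4$, $B=1$ and $j=N$. It has one column of $A_1$ for each squared term. Let the second block represent $x_0^2/2$ on a separate coordinate, so that $\|A_2\|=1$.

Whenever the second block is drawn, the factor $\theta^t$ of \cite{zs} equals $3/4$. Hence $\E\prod_{t=1}^N\theta^t\le(7/8)^N$. The initial primal and dual distances are bounded independently of $N$, so the stated bound would give an expected squared error of $O((7/8)^N)$.

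However, when AdaSPDC starts from zero, each iteration reaches at most one new coordinate of the chain. By (\ref{eq:tail}), its squared error after $N$ iterations is $\Omega(q^{2N})$. Since $q^2\ge e^{-0.04}>7/8$, the bound fails for large $N$.

\end{document}
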